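# Identifiability in matrix sparse factorization: a short proof of the completability criterion for two rank 1 contributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng characterized identifiability of a complex matrix factorization $Z=XY$ in two settings. When the exact supports are fixed and $X$ has two columns, identifiability of all pairs of factors up to scaling is equivalent to iterative completability. We give a short proof of this theorem by copying one row and one column. It needs no completion formula, no description of the completable supports, and no case analysis on how the supports overlap. We exclude only the supports in which a zero column or row is paired with two or more nonzero entries, for which the equivalence is false. When the left factor is fixed, exact identifiability of all allowed right factors is characterized by linear independence conditions on the columns of $X$. We also give direct proofs of these characterizations, for closed and for arbitrary families of supports.

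# Chapter 1. Introduction

## 1.1 Context and motivation

A product $XY$ is the sum of its rank 1 contributions $X_{\bullet i}Y_{i\bullet}$. Once the supports of the factors are fixed, each contribution occupies a known rectangle, and it can be read off the product wherever no other rectangle covers it. If the visible entries determine one contribution, we can subtract it and continue.

Zheng [1, Theorem 4.1] proved that, for two contributions, this procedure accounts for every identifiable pair of supports. The difficulty lies in necessity. If neither contribution can be completed, we have two unrelated ambiguities, and they must be made to cancel.

## 1.2 Objective

Our main aim is a simpler proof of this theorem. We also reprove the other two theorems of [1], namely Theorems 3.1 and A.1, which concern a fixed left factor. All proofs are self-contained.

## 1.3 Related works

### 1.3.1 The original proof

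The proof in [1] begins with the lifting principle of Choudhary and Mitra [5], which turns identifiability into a statement about a null space and a product of secant sets. Necessity then takes three steps.

1. A formula for the missing entries of a rank 1 matrix shows that non-completability forces inclusions between the row sets or column sets of the rectangles (Lemma 4.9).
2. A case analysis on these inclusions shows that each rectangle, plus the indicator matrix of the overlap, has rank 1 (Proposition 4.4).
3. This indicator matrix is moved from one contribution to the other (Proposition 4.4).

We know of no other proof of the equivalence.

### 1.3.2 Other identifiability results

The study of sparse factorization through completion of rank 1 contributions goes back to Le Magoarou [4, Chapter 7]; see Király and Tomioka [6] for the combinatorics of completion. Zheng, Riccietti and Gribonval [2] give a sufficient condition for fixed-support identifiability using bipartite graphs, together with further results for a fixed left factor. In [3] they obtain a criterion in terms of disjoint rectangles. That criterion concerns a different model, in which entries inside the prescribed supports may vanish.

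For a fixed left factor, the prototype is the classical condition for recovering sparse vectors [7, Theorem 2.13].

## 1.4 Contributions

1. We replace steps 1 and 2 above by one observation: *copying a row and a column turns any ambiguity on the overlap into a constant one* (Theorem 4.1). Step 3, the passage to rank 1 contributions, and the subtraction argument for sufficiency are retained from [1, 4]. Copying is a familiar device elsewhere, as in Zykov's symmetrization of graphs, but we have not seen it used for this problem.
2. We prove both theorems on a fixed left factor from one explicit formula (Theorems 3.1 and 3.2). Here the gain is in economy. The underlying ideas, splitting a kernel element and taking a generic linear combination, already appear in [7] and [1, Lemmas 3.3, A.2, A.3].

## 1.5 Reading guidelines

Chapter 2 contains the definitions. Chapter 3 treats a fixed left factor and Chapter 4 treats fixed supports; the two are independent. Appendix A records an extension of the copying argument.

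# Chapter 2. Framework for studying identifiability

## 2.1 Basic notations

Throughout, $X\in\mathbb C^{n\times r}$ and $Y\in\mathbb C^{r\times m}$. We write $M_{k\bullet}$ and $M_{\bullet l}$ for a row and a column of $M$, $\odot$ for the entrywise product, and $\triangle$ for symmetric difference. A set of indices is identified with its indicator matrix or vector. Put

$$\Sigma_S=\{M:\operatorname{supp}M=S\},\qquad \Sigma_{S,1}=\{M\in\Sigma_S:\operatorname{rank}M\le1\}.$$

Definitions 2.1–2.3 are those used in [1].

## 2.2 Identifiability when fixing one factor

Let $\Omega$ be a nonempty family of $r\times m$ supports. It is *closed* if it contains all subsets of its members.

**Definition 2.1.** The pair $(\Omega,X)$ is *globally and exactly right identifiable* if $Y\mapsto XY$ is injective on $\bigcup_{R\in\Omega}\Sigma_R$.

## 2.3 Identifiability when fixing a pair of supports

Let $\hat S=(S_L,S_R)$ be a pair of supports for $(X,Y)$. Its *rank 1 supports* are the rectangles

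$$S_i=I_i\times J_i,\qquad I_i=(S_L)_{\bullet i},\quad J_i=(S_R)_{i\bullet}\qquad(1\le i\le r).$$

**Definition 2.2.** The pair $\hat S$ is *globally identifiable up to scaling* if, whenever $(X,Y),(X',Y')\in\Sigma_{S_L}\times\Sigma_{S_R}$ have the same product, there is an invertible diagonal $\Lambda$ with $(X',Y')=(X\Lambda,\Lambda^{-1}Y)$.

**Definition 2.3.** A rectangle $S$ is *completable from* $O\subseteq S$ if any two elements of $\Sigma_{S,1}$ that agree on $O$ are equal. The tuple $(S_1,\dots,S_r)$ is *iteratively completable* if, after some reordering, each $S_i$ is completable from $S_i\setminus\bigcup_{j>i}S_j$.

The requirement on the last rectangle always holds. For $r=2$, iterative completability therefore means that $S_1$ is completable from $S_1\setminus S_2$, or $S_2$ is completable from $S_2\setminus S_1$.

Empty rectangles require one further definition.

**Definition 2.4.** The pair $\hat S$ is *proper* if $|I_i|+|J_i|\le1$ whenever $S_i=\varnothing$.

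In particular, $\hat S$ is proper when all its rectangles are nonempty.

# Chapter 3. Right identifiability results

## 3.1 Splitting a kernel element

Fix $X$. For right supports $R,R'$, consider the linear space

$$W(R,R')=\{H\in\mathbb C^{r\times m}: XH=0,\ \operatorname{supp}H\subseteq R\cup R'\}.$$

For $(k,l)\in R\cup R'$, we have

$$\exists H\in W(R,R'),\ H_{kl}\ne0\iff X_{\bullet k}\in\operatorname{span}\{X_{\bullet j}:j\in(R\cup R')_{\bullet l}\setminus\{k\}\}.\tag{3.1}$$

From left to right, read column $l$ of $XH=0$. From right to left, put the coefficients of the linear relation in column $l$ and zeros elsewhere. In particular, $W(R,R')=\{0\}$ exactly when, for every $l$, the columns of $X$ indexed by $(R\cup R')_{\bullet l}$ are linearly independent.

Given $H\in W(R,R')$ and a scalar $t$, set

$$Y=H\odot R+t\,(R\cap R'),\qquad Y'=Y-H.\tag{3.2}$$

Then $XY=XY'$. Entrywise, $(Y,Y')$ equals $(H,0)$ on $R\setminus R'$, $(H+t,t)$ on $R\cap R'$, $(0,-H)$ on $R'\setminus R$, and $(0,0)$ elsewhere.

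## 3.2 Closed family of allowed right supports

**Theorem 3.1** ([1, Theorem 3.1]). *Let $\Omega$ be closed. Then $(\Omega,X)$ is globally and exactly right identifiable if and only if, for all $R,R'\in\Omega$ and all $l$, the columns of $X$ indexed by $(R\cup R')_{\bullet l}$ are linearly independent.*

*Proof.* The condition says that $W(R,R')=\{0\}$ for all $R,R'\in\Omega$. It is sufficient because $XY=XY'$ implies $Y-Y'\in W(\operatorname{supp}Y,\operatorname{supp}Y')$.

Conversely, let $0\ne H\in W(R,R')$. Formula (3.2) with $t=0$ gives $Y\ne Y'$ with $XY=XY'$. Their supports lie in $R$ and $R'$, and so belong to $\Omega$. ∎

*Remark.* The statement in [1] lists five assertions, of which these are the first and the last. The second allows supports contained in a member of $\Omega$, which changes nothing when $\Omega$ is closed. The third and fourth express the same linear independence in kernel notation.

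## 3.3 General family of allowed right supports

**Theorem 3.2** ([1, Theorem A.1]). *For arbitrary $\Omega$, the pair $(\Omega,X)$ is globally and exactly right identifiable if and only if both conditions below hold.*

1. *For all $R\in\Omega$ and all $l$, the columns of $X$ indexed by $R_{\bullet l}$ are linearly independent.*
2. *For all distinct $R,R'\in\Omega$, there is $(k,l)\in R\triangle R'$ such that $X_{\bullet k}\notin\operatorname{span}\{X_{\bullet j}:j\in(R\cup R')_{\bullet l}\setminus\{k\}\}$.*

*Proof.* Assume both conditions, and let $XY=XY'$, where $Y,Y'$ have supports $R,R'\in\Omega$. The matrix $Y-Y'\in W(R,R')$ vanishes nowhere on $R\triangle R'$. By (3.1), condition 2 forces $R=R'$, and condition 1 then forces $Y=Y'$.

Conversely, suppose that a condition fails. It suffices to find $R,R'\in\Omega$ and a nonzero $H\in W(R,R')$ that vanishes nowhere on $R\triangle R'$. Indeed, (3.2) with $t>\max_{k,l}|H_{kl}|$ then gives distinct $Y\in\Sigma_R$ and $Y'\in\Sigma_{R'}$ with $XY=XY'$.

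If condition 1 fails for $R$, take $R'=R$ and any nonzero $H\in W(R,R)$. If condition 2 fails for $R\ne R'$, then (3.1) provides $H_1,\dots,H_p\in W(R,R')$ whose supports cover $R\triangle R'$. Every entry of $H=\sum_j z^jH_j$ on $R\triangle R'$ is a nonzero polynomial in $z$. Choose $z$ outside their finitely many roots. ∎

# Chapter 4. Fixed-support identifiability results

## 4.1 Rank 1 contributions representation

We first restate Definition 2.2 in terms of contributions. This step is standard [1, 4].

**Lemma 4.1.** *A proper pair $\hat S$ is globally identifiable up to scaling if and only if summation is injective on $\Sigma_{S_1,1}\times\dots\times\Sigma_{S_r,1}$.*

*Proof.* The elements of $\Sigma_{S_i,1}$ are exactly the products $xy^T$ with $\operatorname{supp}x=I_i$ and $\operatorname{supp}y=J_i$. Two such pairs $(x,y)$, $(x',y')$ have the same product exactly when $(x',y')=(\lambda x,y/\lambda)$ for some $\lambda\neq0$. For $S_i\ne\varnothing$, comparing a nonzero column of the product gives $x'=\lambda x$, and then $y'=y/\lambda$. For $S_i=\varnothing$, it holds because one vector is zero and the other has at most one nonzero entry.

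Thus scaling classes of pairs $(X,Y)$ correspond bijectively to tuples of contributions. Under this correspondence, $XY$ is the sum of the tuple. ∎

## 4.2 Characterization with iterative completability

**Theorem 4.1** ([1, Theorem 4.1]). *Let $r=2$ and let $\hat S$ be proper. Then $\hat S$ is globally identifiable up to scaling if and only if $(S_1,S_2)$ is iteratively completable.*

*Proof.* We use Lemma 4.1, writing $A,A'$ for elements of $\Sigma_{S_1,1}$ and $B,B'$ for elements of $\Sigma_{S_2,1}$.

*Sufficiency.* Say $S_1$ is completable from $S_1\setminus S_2$. If $A+B=A'+B'$, then $A$ and $A'$ agree outside $S_2$. Hence $A=A'$, and so $B=B'$.

*Necessity.* Suppose that $(S_1,S_2)$ is not iteratively completable, and write the overlap as $K=S_1\cap S_2=I\times J$. There are then $A,A'$ that agree outside $K$ and differ at some $(k,l)\in K$. Dividing both by the same scalar, we may assume that $A_{kl}-A'_{kl}=1$.

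In both matrices, **copy row $k$ onto every row in $I$, and then column $l$ onto every column in $J$.** Copying cannot increase the rank. It also preserves the support $S_1$, because the rows in $I$ all have support $J_1$ and the columns in $J$ all have support $I_1$. The difference $A-A'$ undergoes the same operations, so it becomes $1$ on $K$ and remains $0$ elsewhere.

We now have $A-A'=K\neq0$. The same argument for $S_2$ gives $B-B'=K$. Therefore

$$A+B'=A'+B\qquad\text{with }A\ne A',$$

and summation is not injective. ∎

**Example 4.1.** Let $S_1=\{1,2\}\times\{1,2,3\}$, $K=\{1,2\}\times\{2,3\}$ and $(k,l)=(1,2)$. Copying gives

$$A=\begin{pmatrix}1&2&5\\2&4&10\end{pmatrix}\longmapsto\begin{pmatrix}1&2&2\\1&2&2\end{pmatrix},\qquad A'=\begin{pmatrix}1&1&1\\2&2&2\end{pmatrix}\longmapsto\begin{pmatrix}1&1&1\\1&1&1\end{pmatrix}.$$

The visible first column changes, but it changes identically in both matrices. This is harmless, since global identifiability concerns all products with the given supports.

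*Remark (properness loses nothing).* The statement in [1] does not mention empty rectangles, but the equivalence fails for every improper pair with $r=2$. Suppose, up to symmetry, that $I_1=\varnothing$ and $|J_1|\ge2$. Then $(S_1,S_2)$ is iteratively completable, since $\Sigma_{S_1,1}=\{0\}$. Doubling one nonzero entry of $Y_{1\bullet}$ preserves the supports and the product, yet it is not a rescaling of that row. So Theorem 4.1 covers exactly the pairs for which the equivalence is true.

*Remark (more contributions).* For proper pairs, sufficiency holds for every $r$, as in [1, Proposition 4.3]. In the order of Definition 2.3, two decompositions of the same matrix have equal first contributions. Subtract that contribution and repeat.

# Chapter 5. Conclusion

## 5.1 Open questions

For $r\ge3$, iterative completability is not necessary in general [1, Example 4.1]. Zheng asks whether a version based on partial completions is necessary. We do not settle this question. Our argument relies on the hidden entries forming one common rectangle, which is automatic for two contributions but not for more.

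## 5.2 Synthesis

The original proof of Theorem 4.1 first determines the shape of a non-completable support, and then constructs an ambiguity for each shape. Here the ambiguity is supplied by the definition of non-completability, and copying makes it constant. What remains is Lemma 4.1, one copying operation, and the identity $A+B'=A'+B$.

# Appendix A. An extension

The copying argument uses the rank constraint only through its stability under scaling and copying. It therefore applies to other models. Call a product of $d$ finite index sets a *box*. A *slice* of a $d$-way array is obtained by fixing one index.

**Proposition A.1.** *Let $S_1,\dots,S_r$, with $r\ge2$, be boxes such that $S_i\cap S_j=K$ for all $i\ne j$. Let $\mathcal M_i$ be a nonempty set of complex arrays vanishing outside $S_i$. Assume that $\mathcal M_i$ is stable under multiplication by nonzero scalars, and under copying a slice onto a parallel slice when both meet $S_i$. Then summation is injective on $\prod_i\mathcal M_i$ if and only if at most one $\mathcal M_i$ contains two distinct arrays that agree outside $K$.*

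*Proof.* If $\sum_i A_i=\sum_i A_i'$, then $A_i$ and $A_i'$ agree outside $K$ for every $i$. Under the stated condition, they are equal for all indices except possibly one, and subtraction handles that index.

Conversely, suppose that $\mathcal M_i$ and $\mathcal M_j$, with $i\neq j$, each contain such a pair. For each pair, normalize the difference to $1$ at a point of the box $K$. In each direction in turn, copy the slice through this point onto all parallel slices meeting $K$. This yields $A,A'\in\mathcal M_i$ and $B,B'\in\mathcal M_j$ with $A-A'=B-B'=K\ne0$. Then $A+B'=A'+B$, and the other summands can be fixed arbitrarily. ∎

For $d=2$ and $\mathcal M_i=\Sigma_{S_i,1}$, the condition is iterative completability, since every rectangle except the last is observed on $S_i\setminus K$. Hence Theorem 4.1 holds for every $r\geq 2$ when $\hat S$ is proper and all pairwise overlaps coincide.
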